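# Critical growth exponents for behavioral portfolio problems under transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a goal functional may grow in the Kabanov model with continuous prices, a constant solvency cone and a robust consistent price system. We show that admissible terminal wealth and turnover are uniformly integrable under the pricing measure, and that no superlinear moment bound holds in all such markets. If the price system has margin $k$ and its ratios satisfy a moment condition of order $r$, wealth is bounded in $L(\log L)^\theta$ with $\theta=\log k/\log(r/(r-1))$. This is optimal in every dimension. For one risky asset whose shadow price stays in a band, we find the optimal power $p^*>1$ as the root of an explicit equation. A stopped Brownian motion is extremal. In that market, a prospect theory investor with utility $t^\gamma$, distortion $t^\delta$, $\delta<1$, and zero reference point has a finite value if and only if $\gamma/\delta<p^*$. For a utility of growth exactly $p^*$ and a suitable endowment, the value is finite but is not attained.

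**Keywords:** Markets with transaction costs, Consistent price systems, Cumulative prospect theory, Uniform integrability, Sharp martingale inequalities

**MSC Classification:** 60G44, 91G10, 93E20

## 1 Introduction

The geometric theory of markets with proportional transaction costs [1, 2] relies on an a priori estimate. If a consistent price system stays strictly inside the bid–ask spread, the terminal wealth and the turnover of solvent portfolios are bounded in $L^1(Q)$, where $Q$ is the pricing measure, see [2, 3]. For wealth, this is the same budget constraint as in a frictionless market.

An $L^1$ bound says little about investors who seek large gains of small probability. Under cumulative prospect theory (CPT) [4], a gain $b$ of probability $1/b$ has a value of order $b^{\gamma-\delta}$, where $\gamma$ and $\delta$ are the exponents of the utility and of the distortion. The estimates of [4] are $\gamma=0.88$ and $\delta=0.61$, so this value is unbounded. Such ill-posedness in frictionless markets was studied in [5, 6].

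For conic markets, Chau and Rásonyi [7] and Sidorenko [8] treat CPT investors with a bounded utility of gains. For Yaari's functional, an integrable majorant is postulated in [8, Assumption 18]. For expected utility, [8, Lemma 17] admits growth of order $\gamma<1-1/q$ when $dP/dQ\in L^q(Q)$. This criterion goes back to [9] and is also the one used in [10] and in the recent paper [11, Lemma 4.1]. Its proof makes no use of the costs. Costs are known to restore well-posedness in particular models, such as the Black–Scholes model [12, 13] and its fractional version [14]. We know of no earlier improvement of the $L^1$ estimate in the general model.

We determine the possible improvement in three situations. Robustness of the price system is measured by a margin $k>1$.

1. Under the market assumptions of [8] alone, wealth and turnover are uniformly integrable under $Q$. No rate holds in all markets (Theorem 4).
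2. Under a moment condition of order $r$ on the price system, wealth is bounded in $L(\log L)^\theta(Q)$, where $\theta=\log k/\log(r/(r-1))$. This is optimal for any number of assets (Theorem 5).
3. For one risky asset with shadow price in $[1/R,R]$, $R>k$, wealth is bounded in $L^{p^*}(Q)$, where $p^*>1$ solves
$$
\frac{p^p}{(p-1)^{p-1}}\left(\frac{k-k^{-1}}{R-R^{-1}}\right)^{p-1}\frac{kR-(kR)^{-1}}{R-R^{-1}}=1 .
$$
No larger power is possible (Theorems 7 and 8).

In the third situation, the condition $\gamma<1-1/q$ improves to $\gamma/\delta<p^*(1-1/q)$ and covers distorted probabilities. This threshold cannot be raised (Theorems 10 and 11). For $P=Q$, the existence of an optimal strategy can fail exactly at the threshold.

Two ideas are used. First, a price system with margin $k$ remains consistent when its terminal value is multiplied by any random variable with values in $[1,k]$. This gives a level-crossing inequality in the spirit of the good-$\lambda$ inequalities [15]. Second, we construct an explicit special function, following Burkholder's method [16]. The extremal strategy is a form of bold play [17].

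Section 2 describes the model and states the results for any number of assets. Section 3 treats one risky asset, and Section 4 turns to goal functionals. The main proofs occupy Section 5, and the Appendix contains two auxiliary lemmas.

## 2 General setting

Let $(\Omega,\mathcal F,(\mathcal G_t)_{t\le T},P)$ satisfy the usual conditions. This includes the setting of [8], where the filtration is generated by a process with independent increments and an independent uniform variable $\xi$. Superscripts on vectors denote coordinates, $xy$ is the scalar product, and $\|\cdot\|$ is the $\ell^1$-norm. The product $\odot$ and quotients of vectors are componentwise.

The price process $S$ is adapted, continuous and $(0,\infty)^d$-valued, with $d\ge2$, $S^1\equiv1$ and $S_0=\mathbf 1$. The solvency cone $K$ is closed, convex and proper, and $\mathbb R^d_+\setminus\{0\}\subset\operatorname{int}K$. Hence $\Lambda:=\{z\in K^*:z^1=1\}$ is a compact subset of $(0,\infty)^d$. Put $\widehat K_t:=K/S_t$. The liquidation and purchase functions are
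$$
\ell(x):=\sup\{c:x-ce_1\in K\},\qquad \wp(x):=\inf\{c:ce_1-x\in K\}.
$$

**Definition 1.** A strategy is an adapted càdlàg process $B$ of finite variation with $B_{0-}=0$ and $dB/d\operatorname{Var}B\in-K$. For $x\in K$ put
$$
\widehat V_t:=x+\int_{[0,t]}dB_s/S_s,\qquad \widehat V_{0-}:=x,\qquad V:=S\odot\widehat V .
$$
The strategy is admissible, $B\in\mathcal A(x)$, if $V_t\in K$ for all $t$.

**Definition 2.** A consistent price system is a càdlàg martingale $Z$ with $Z^1_0=1$ and $Z_t/S_t\in K^*\setminus\{0\}$ for all $t$. It has margin $k>1$ if $h\odot Z_t/S_t\in K^*$ for all $t$ and all $h\in[1,k]^d$.

**Assumption 3.** There is a consistent price system $Z$ with margin $k>1$.

We write $Q:=Z^1_TP$, $M:=Z/Z^1$, $\overline Z:=\max_iZ^i$, $\underline Z:=\min_iZ^i$ and $\kappa:=(k-1)/(k+1)$. Note that $0\le\ell(V_t)\le M_t\widehat V_t$ for admissible strategies. The cube $[1-\kappa,1+\kappa]^d$ is a multiple of $[1,k]^d$, so the choice $h^i=1-\kappa\operatorname{sign}y^i$ gives
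$$
Z_ty\ge\kappa\sum_iZ^i_t|y^i|,\qquad y\in\widehat K_t. \tag{1}
$$

Assumption 3 is a quantitative form of [8, Assumption 12]. The latter requires $zy>\varepsilon|z||y|$ for $z=Z_t/S_t$ and all $y\in K\setminus\{0\}$. By the Cauchy–Schwarz inequality, such a system has margin $(1+\varepsilon)/(1-\varepsilon)$. Conversely, (1) and the compactness of $\Lambda$ provide some $\varepsilon>0$.

Below, $c$ and $C$ denote positive constants that do not depend on the strategy.

**Example 1 (Stopped Brownian markets).** Let $K=\{y:hy\ge0\text{ for all }h\in[1,k]^d\}$. A risky asset can then be bought at $kS^i$ and sold at $S^i/k$. Let $Y$ be a Brownian motion on $\mathbb R_+$ and $\zeta$ a finite stopping time of $Y$. Put
$$
S^2_t=\dots=S^d_t:=1+Y_{\zeta\wedge(t/(T-t))}.
$$
The filtration is generated by $Y_{t/(T-t)}$ and $\xi$. Equivalently, it is generated by $\xi$ and the Brownian motion $T^{-1/2}\int_0^t(T-s)\,dY_{s/(T-s)}$, so the model belongs to the setting of [8]. We call it a stopped Brownian market if $S^2$ is a strictly positive martingale. In that case $Z=S$ has margin $k$ and $Q=P$.

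**Theorem 4.** *(i) Let Assumption 3 hold and $x\in K$. Then the family $\{\ell(V_T)+\operatorname{Var}_TB:B\in\mathcal A(x)\}$ is uniformly integrable under $Q$.*

*(ii) Let $\Phi\ge0$ be increasing with $\Phi(t)/t\to\infty$. For all $d\ge2$ and $k>1$ there is a stopped Brownian market in which $\sup_{B\in\mathcal A(e_1)}\mathbf E\,\Phi(\ell(V_T))=\infty$.*

Part (i) has no frictionless analogue. In a complete market, unit capital buys the claim $\mathbf 1_A/Q(A)$ for every non-null event $A$.

A rate appears under the condition
$$
\mathbf E\big[\overline Z_T^{\,r}\,\underline Z_T^{\,1-r}\big]<\infty \tag{2}
$$
for some $r>1$. For $d=2$, it means that $M^2_T$ has $Q$-moments of orders $r$ and $1-r$.

**Theorem 5.** *Let $r>1$, $r':=r/(r-1)$ and $\theta:=\log k/\log r'$.*

*(i) Under Assumption 3 and (2), for every $x\in K$,*
$$
\sup_{B\in\mathcal A(x)}\mathbf E_Q\big[\ell(V_T)\log^\theta(e+\ell(V_T))\big]<\infty .
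$$

*(ii) For all $d\ge2$, $k>1$ and $r>1$ there is a stopped Brownian market satisfying (2) in which $\sup_{B\in\mathcal A(e_1)}\mathbf E\,\Phi(\ell(V_T))=\infty$ for every increasing $\Phi\ge0$ with $\Phi(t)/(t\log^\theta t)\to\infty$.*

If the prices are bounded and bounded away from zero, then $\overline Z/\underline Z$ is bounded, because $M/S\in\Lambda$. The gain in integrability is then a power.

**Theorem 6.** *Let Assumption 3 hold, $x\in K$, and $\overline Z_t\le R\underline Z_t$ for all $t$. Fix $\lambda>R/\kappa$ and put*
$$
\eta:=\frac{\log(k-(k+1)R/\lambda)}{\log\lambda}>0 .
$$
*Then $Q(\ell(V_T)>b)\le Cb^{-1-\eta}$ for all $B\in\mathcal A(x)$ and $b>0$.*

These theorems are proved in Section 5.

## 3 One risky asset in a band

In this section $d=2$ and $1<k<R$. Put
$$
\omega_0:=\frac{k-k^{-1}}{R-R^{-1}},\qquad\omega_1:=\frac{kR-(kR)^{-1}}{R-R^{-1}} .
$$
By Lemma 15, the equation
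$$
p^p\,\omega_0^{\,p-1}\,\omega_1=(p-1)^{p-1} \tag{3}
$$
has a unique root $p^*=p^*(k,R)$ in $(1,\infty)$. The next two theorems are our main result.

**Theorem 7.** *Let Assumption 3 hold with $1/R\le M^2_t\le R$ for all $t$. Then, for all $x\in K$ and $B\in\mathcal A(x)$,*
$$
\|\ell(V_T)\|_{L^{p^*}(Q)}\le(1+kR)\,\wp(x). \tag{4}
$$

The strategy may use any leverage compatible with solvency, and $Z$ may jump. The excluded case $k\ge R$ is degenerate: the constant vector $(1,1)$ is then a consistent price system, and wealth is bounded.

**Example 2 (Binary market).** This is the stopped Brownian market in which $\zeta$ is the first time at which $1+Y$ reaches $1/R$ or $R$. The risky asset is a contract with two possible payoffs.

**Theorem 8.** *Consider the binary market.*

*(i) There are $g>1$ and events $D_n$, determined by $Y$, with $P(D_n)=g^{-np^*}$ and the following property. For every $x\in\operatorname{int}K$ there are $c>0$ and $B^n\in\mathcal A(x)$ such that $\ell(V_T)\ge cg^n$ on $D_n$. Consequently, the goal-reaching problem satisfies*
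$$
c\,b^{-p^*}\le\sup_{B\in\mathcal A(x)}P(\ell(V_T)\ge b)\le C\,b^{-p^*},\qquad b\ge1 .
$$

*(ii) Let $x=(-1,kR)\in\operatorname{int}K$ and $u(t)=((t-1)^+)^{p^*}$. Then $\sup_{B\in\mathcal A(x)}\mathbf E\,u(\ell(V_T))$ is finite. It is attained neither by a strategy nor by a weak limit of laws of $\ell(V_T)$.*

For fixed $k$ and $R\to\infty$, Lemma 15 gives $p^*-1\sim\log k/\log R$. The exponent $\eta$ of Theorem 6 with $\lambda=R\log R$ has the same asymptotics. Since copies of the risky asset can be added to the binary market, Theorem 6 is asymptotically optimal in every dimension. We do not determine the exact power for $d\ge3$ and fixed $R$.

## 4 Behavioral portfolio problem

Let $u_\pm:\mathbb R_+\to\mathbb R_+$ and $w_\pm:[0,1]\to[0,1]$ be continuous and nondecreasing, with $u_\pm(0)=w_\pm(0)=0$ and $w_\pm(1)=1$. Let the reference point $W$ be a $K$-valued random variable. The CPT value of a law $\pi$ on $\mathbb R$ is
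$$
J(\pi):=\int_0^\infty w_+\big(\pi\{y:u_+(y^+)>t\}\big)\,dt-\int_0^\infty w_-\big(\pi\{y:u_-(y^-)>t\}\big)\,dt .
$$
The investor maximizes $J$ over the $P$-laws of $\ell(V_T-W)$, $B\in\mathcal A(x)$. Let $\mathfrak N$ be the weak closure of this set of laws. Under Assumption 3, it is compact. Indeed, (1) gives $\|V_T\|\le CM_T\widehat V_T$, and the right-hand side is bounded in $L^1(Q)$ by Lemma 14.

**Definition 9.** The goal is well-posed if the first integral in $J$ is bounded on $\mathfrak N$ and $J$ is upper semicontinuous on $\mathfrak N$.

A well-posed goal attains its maximum on $\mathfrak N$. Definition 9 isolates the part of the existence scheme of [8] that concerns preferences. Whether a limit law is realized by a strategy on the given basis is a separate question, which is the subject of [8, Theorem 6]. It is delicate, since in continuous time a non-anticipative law need not be a mixture of adapted ones [18, Section 5]. We neither use nor claim such a realization.

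**Theorem 10.** *Let Assumption 3 hold, $x\in K$, and $dP/dQ\in L^q(Q)$ for some $q\in(1,\infty]$. Suppose that $u_+(t)\le C(1+t^\gamma)$ and $w_+(t)\le Ct^\delta$ with $\gamma,\delta>0$. The goal is well-posed in each of the following cases:*

*(i) $\delta=1$ and $\gamma\le1-1/q$;*

*(ii) the hypotheses of Theorem 6 hold and $\gamma/\delta<(1+\eta)(1-1/q)$;*

*(iii) the hypotheses of Theorem 7 hold and $\gamma/\delta<p^*(1-1/q)$.*

*Proof.* We first check that
$$
\lim_{a\to\infty}\ \sup_{B\in\mathcal A(x)}\int_a^\infty w_+\big(P(u_+(\ell(V_T))>t)\big)\,dt=0. \tag{5}
$$
In case (i), we may take $\gamma=1-1/q$. Hölder's inequality gives $\mathbf E[\ell(V_T)^\gamma;A]\le C(\mathbf E_Q[\ell(V_T);A])^\gamma$ for every event $A$. By Theorem 4, the variables $\ell(V_T)^\gamma$ are uniformly integrable under $P$, and (5) follows. In the other two cases, use $P(A)\le CQ(A)^{1-1/q}$ and Theorem 6 or 7. The integrand in (5) is then at most $Ct^{-s}$ for some $s>1$.

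Since $\ell(V_T-W)\le\ell(V_T)$, the bound (5) controls the tail of the first integral in $J$. It extends to $\mathfrak N$ by the portmanteau theorem and Fatou's lemma. Along a convergent sequence in $\mathfrak N$, both integrands in $J$ converge for all but countably many $t$. Hence the first integral is bounded and continuous, and the second is lower semicontinuous. ∎

**Example 3 (Expected utility).** Take $w_\pm(t)=t$. The proof verifies the uniform integrability required in [8, Assumption 15]. If $dP/dQ$ is bounded, case (i) covers every utility of at most linear growth. In the binary market, every growth order $\gamma<p^*$ is covered, while Theorem 8(ii) shows that existence can fail at $\gamma=p^*$.

**Example 4 (Yaari's functional).** Take $u_+(t)=t$ and $W=0$. In cases (ii) and (iii) with $\gamma=1$, the proof supplies the majorant postulated in [8, Assumption 18].

**Example 5 (Tversky–Kahneman preferences).** Here $\gamma/\delta\approx1.44$. In the binary market with $k=1.01$ and $R=1.05$, we have $p^*\approx1.98$, so the goal is well-posed. Without costs, the value for $W=0$ would be infinite.

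The threshold in case (iii) cannot be raised.

**Theorem 11.** *Consider the binary market with $x\in\operatorname{int}K$, $W=0$, $u_+(t)=t^\gamma$ and $w_+(t)=t^\delta$.*

*(i) If $\delta<1$, the value is finite if and only if $\gamma/\delta<p^*$.*

*(ii) For every $q\in(1,\infty)$ there is a probability $P'\sim Q$ with $dP'/dQ\in L^q(Q)$ such that the value under $P'$ is infinite whenever $\gamma/\delta>p^*(1-1/q)$.*

*Proof.* (i) Sufficiency follows from Theorem 10. For necessity, use $\xi$ to draw an integer $N\ge1$ with $P(N=n)$ proportional to $n^{-1/\delta}$, and follow the strategy $B^N$ of Theorem 8. Then $P(\ell(V_T)\ge cg^n)\ge c'n^{-1/\delta}g^{-np^*}$. Splitting the integral in $J$ at the points $(cg^n)^\gamma$, we bound it below by a positive multiple of $\sum_n n^{-1}g^{n(\gamma-\delta p^*)}$. This series diverges if $\gamma\ge\delta p^*$.

(ii) Let $dP'/dQ$ be proportional to $1+\sum_{n\ge1}n^{-2}Q(D_n)^{-1/q}\mathbf 1_{D_n}$, which belongs to $L^q(Q)$. Then $P'(D_n)\ge cn^{-2}g^{-np^*(1-1/q)}$. The value of $B^n$ is at least $cg^{n\gamma}P'(D_n)^\delta$, which tends to infinity. ∎

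In (ii), only the investor's beliefs change. The filtration, the pricing measure $Q$, the margin and the band stay the same.

## 5 Proofs

All processes and the filtration are extended as constants after $T$. In particular, $Z_\infty=Z_T$ and $\widehat V_{\infty-}=\widehat V_T$. We put $\inf\varnothing=\infty$.

### 5.1 Proof of Theorem 4(i)

Fix $B\in\mathcal A(x)$ and let $F_t:=-\int_{[0,t]}Z_s\,d\widehat V_s$. By (1) and the compactness of $\Lambda$,
$$
dF\ge\kappa\sum_iZ^i\,d\operatorname{Var}\widehat V^i\ge cZ^1\,d\operatorname{Var}B. \tag{6}
$$
Lemma 14 gives $\mathbf EF_T\le\wp(x)$. Recall that $\mathbf E\int_{[0,T]}Z^i\,dH=\mathbf EZ^i_TH_T$ for adapted increasing càdlàg $H$ with $H_{0-}=0$. With $\Gamma:=\|x\|\vee\sup_t\|\widehat V_t\|$, we obtain
$$
\mathbf E[\underline Z_T\Gamma]\le C,\qquad\mathbf E_Q\operatorname{Var}_TB\le C. \tag{7}
$$

For $a\ge\|x\|$, define
$$
\tau_a:=\inf\{t:\|\widehat V_t\|>a\},\qquad A_a:=\{\tau_a\le T\}=\{\Gamma>a\},\qquad m(a):=\mathbf E[Z_{\tau_a}\widehat V_{\tau_a-};A_a].
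$$
Then $\|\widehat V_{\tau_a-}\|\le a$ and, by Lemma 14, $0\le m(a)\le\wp(x)$.

**Lemma 12.** *For $\|x\|\le a\le b$,*
$$
k\,m(b)+\mathbf E[Z_T\widehat V_T;A_a\setminus A_b]\le m(a)+(k-1)\,\mathbf E[Z_{\tau_b}\widehat V_{\tau_a-};A_b]. \tag{8}
$$
*The last expectation is at most $a\,\mathbf E[\overline Z_T;A_b]$.*

*Proof.* Consider the martingale
$$
\widetilde Z_t:=Z_t+(k-1)\,\mathbf E[Z_T\mathbf 1_{A_b}\mid\mathcal G_t].
$$
We have $Z^i\le\widetilde Z^i\le kZ^i$ for every $i$. The margin property therefore gives $\widetilde Z_t/S_t\in K^*$. Since $A_b\in\mathcal G_{\tau_b}$, the vector $\widetilde Z_{\tau_b}$ equals $kZ_{\tau_b}$ on $A_b$ and $Z_T$ off $A_b$.

Apply Lemma 14 to $\widetilde Z$ between $\tau_a$ and $\tau_b$, and integrate over $A_a$. The vector $\widehat V_{\tau_a-}\mathbf 1_{A_a}$ is bounded and $\mathcal G_{\tau_a}$-measurable, and $A_b\subset A_a$. Hence the left-hand side of (8) is at most
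$$
\mathbf E[\widetilde Z_{\tau_a}\widehat V_{\tau_a-};A_a]=m(a)+(k-1)\,\mathbf E[Z_T\widehat V_{\tau_a-};A_b].
$$
The last expectation is at most $a\,\mathbf E[\overline Z_T;A_b]$. Conditioning on $\mathcal G_{\tau_b}$ shows that it does not change when $Z_T$ is replaced by $Z_{\tau_b}$. ∎

*Completion of the proof.* Since $\underline Z_T>0$, (7) implies that $\sup_BP(A_b)\to0$ as $b\to\infty$. Let $\overline m(a)$ be the supremum of $m(a)$ over $B\in\mathcal A(x)$. Lemma 12 yields
$$
k\limsup_{b\to\infty}\overline m(b)\le\overline m(a)\qquad\text{for every }a\ge\|x\|.
$$
The function $\overline m$ is bounded and $k>1$. Thus $\overline m(a)\to0$ as $a\to\infty$.

Let $\sigma$ be a stopping time and $A\in\mathcal G_\sigma$. On $\{\sigma\le\tau_a\}$ we have $\|\widehat V_{\sigma-}\|\le a$. On $\{\tau_a<\sigma\}\subset A_a$ we apply Lemma 14 between $\tau_a$ and $\sigma\vee\tau_a$. Together these give
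$$
\mathbf E[Z_\sigma\widehat V_{\sigma-};A]\le a\,\mathbf E[\|Z_T\|;A]+\overline m(a). \tag{9}
$$
So the left-hand side tends to zero with $P(A)$, uniformly in $B$ and $\sigma$. For $\sigma=\infty$, it dominates $\mathbf E_Q[\ell(V_T);A]$. As $P\sim Q$, this proves the claim for wealth.

For turnover, take $\sigma:=\inf\{t:\operatorname{Var}_tB>n\}$. By (6) and Lemma 14,
$$
\mathbf E_Q(\operatorname{Var}_TB-n)^+\le C\,\mathbf E[F_T-F_{\sigma-};\sigma\le T]\le C\,\mathbf E[Z_\sigma\widehat V_{\sigma-};\sigma\le T].
$$
By (7), $Q(\sigma\le T)\le C/n$. Now (9) shows that the right-hand side tends to zero uniformly in $B$. ∎

### 5.2 Proof of Theorem 5(i)

Hölder's inequality, (2) and (7) give
$$
\mathbf E[\overline Z_T;A_b]\le C\big(\mathbf E[\underline Z_T;A_b]\big)^{1/r'}\le Cb^{-1/r'}.
$$
Put $a_0:=e\vee\|x\|$ and $a_{n+1}:=((2k)^na_n)^{r'}$. Then $a_n\uparrow\infty$ and $\log a_n\le C(r')^n$. Hence $\log^\theta(e+a_{n+1})\le Ck^n$.

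Apply (8) with $a=a_n$ and $b=a_{n+1}$, and multiply by $k^n$:
$$
k^{n+1}m(a_{n+1})+k^n\,\mathbf E[Z_T\widehat V_T;a_n<\Gamma\le a_{n+1}]\le k^nm(a_n)+C2^{-n}.
$$
Summing over $n$, we obtain $\mathbf E_Q[\ell(V_T)\log^\theta(e+\Gamma)]\le C$.

It remains to replace $\Gamma$ by $\ell(V_T)$. The variable $\overline M:=\overline Z_T/Z^1_T$ belongs to $L^r(Q)$ by (2), and $\ell(V_T)\le\Gamma\overline M$. Fix $s>r'$. On $\{\ell(V_T)\le\Gamma^s\}$ we have $\log(e+\ell(V_T))\le s\log(e+\Gamma)$. On the complement, $\ell(V_T)\le\overline M^{\,s/(s-1)}$, and $s/(s-1)<r$. Both contributions are bounded uniformly in $B$. ∎

### 5.3 Proof of Theorems 4(ii) and 5(ii)

Take $R_0=1$ and numbers $R_n\ge2$, $n\ge1$. Put $\Pi_n:=R_0R_1\cdots R_n$. Let $s_n:=R_n$ for odd $n$ and $s_n:=1/R_n$ for even $n$.

The price $1+Y$ passes through stages $n=1,2,\dots$. Stage $n$ starts at $s_{n-1}$. It succeeds if the price reaches $s_n$ before a barrier, placed at $2^{-n}s_{n-1}$ for odd $n$ and at $2^ns_{n-1}$ for even $n$. Let $\zeta$ be the time of the first failure.

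By the gambler's ruin formula, the success probability of an odd stage lies between $(1-2^{-n})s_{n-1}/s_n$ and $s_{n-1}/s_n$. For an even stage, it lies between $1-2^{-n}$ and $1$. Let $\pi_n$ be the probability that the first $n$ stages succeed. With $c_0:=\prod_{n\ge1}(1-2^{-n})>0$, we get
$$
c_0\le\pi_n\,(1\vee s_n)\,\Pi_{n-1}\le1,\qquad n\ge1. \tag{10}
$$
Thus $\zeta<\infty$ almost surely. The price is bounded up to the end of each stage, and $\pi_ns_n\to0$. Hence $\mathbf ES^2_T=1$, and we have a stopped Brownian market.

Fix an odd $n$. Starting from $e_1$, hold only the second asset in odd stages and only cash in even stages. Liquidate after stage $n$. If all $n$ stages succeed, the terminal wealth is $b_n:=k^{-n-1}\Pi_n$. By (10),
$$
\mathbf E\,\Phi(\ell(V_T))\ge c_0k^{-n-1}\Phi(b_n)/b_n. \tag{11}
$$
For Theorem 4(ii), choose the $R_n$ inductively so large that the right-hand side tends to infinity.

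For Theorem 5(ii), take $R_n:=4^r\exp((r')^n)$, $n\ge1$. Then $\log^\theta b_n\ge ck^n$ for large $n$, so (11) tends to infinity for every $\Phi$ in the statement.

We still have to check (2). If the first failure occurs at stage $n+1$, then
$$
(S^2_T)^r+(S^2_T)^{1-r}\le2^{1+(n+1)r}(1\vee s_n)R_n^{r-1}.
$$
Since $\sum_{j=1}^{n-1}(r')^j=(r-1)(r')^n-r$, we have $R_n^{r-1}/\Pi_{n-1}=C4^{-nr}$. By (10), the expectation in (2) is at most $C\sum_{n\ge0}2^{-nr}<\infty$. ∎

### 5.4 Proof of Theorem 6

On $A_b$ we have $\|\widehat V_{\tau_b}\|\ge b$. By (1), on this event,
$$
Z_{\tau_b}\widehat V_{\tau_b-}\ge Z_{\tau_b}\widehat V_{\tau_b}\ge\kappa b\,\underline Z_{\tau_b},\qquad\text{whereas}\qquad Z_{\tau_b}\widehat V_{\tau_a-}\le aR\,\underline Z_{\tau_b}.
$$
The last term of (8) is therefore at most $(k+1)R(a/b)\,m(b)$. Taking $b=\lambda a$ gives $m(\lambda a)\le\lambda^{-\eta}m(a)$, and so $m(b)\le Cb^{-\eta}$.

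The first chain of inequalities also gives $m(b)\ge\kappa b\,Q(A_b)/R$. Hence $Q(\Gamma>b)\le Cb^{-1-\eta}$. Finally, $\ell(V_T)\le R\Gamma$. ∎

### 5.5 Proof of Theorem 7

Write $p=p^*$. For $z\in(0,\infty)^2$ with $1/R\le z^2/z^1\le R$, define the linear forms
$$
\mu:=Rz^2-z^1,\qquad\nu:=Rz^1-z^2,\qquad\mu':=kRz^2-z^1/k,\qquad\nu':=kRz^1-z^2/k .
$$
Here $\mu,\nu\ge0$. Comparison of coefficients shows that
$$
\nu'=\omega_0\mu+\omega_1\nu>0,\qquad\mu'=\omega_1\mu+\omega_0\nu>0 .
$$
We express positions in the basis $e_+:=(-1,kR)$, $e_-:=(kR,-1)$, writing $y=\alpha e_++\beta e_-$. The cone
$$
G(z):=\{y:(h\odot z)y\ge0\text{ for all }h\in[1,k]^2\}
$$
is determined by $h=(k,1)$ and $h=(1,k)$, that is, by
$$
\alpha\mu+\beta\nu'\ge0,\qquad\alpha\mu'+\beta\nu\ge0. \tag{12}
$$
Positions with $\alpha,\beta\ge0$ are solvent throughout the band. The remaining positions are leveraged, in the sense that they become insolvent somewhere in the band.

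For $y\in G(z)$, define
$$
\Psi(z,y):=\begin{cases}
(\alpha\mu^{1/p}+\beta\nu^{1/p})^p,&\alpha\ge0,\ \beta\ge0,\\
(\alpha\mu+\beta\nu')(\alpha+\omega_0\beta)^{p-1},&\beta<0,\\
(\alpha\mu'+\beta\nu)(\beta+\omega_0\alpha)^{p-1},&\alpha<0 .
\end{cases}
$$
If $\beta<0$, then (12) forces $\alpha>0$, $\mu>0$ and $\alpha+\omega_0\beta\ge\alpha+\beta\nu'/\mu\ge0$. The case $\alpha<0$ is symmetric. The formulas agree on the common boundaries of their regions. Thus $\Psi$ is well defined, nonnegative, jointly continuous, and homogeneous of degree $p$ in $y$.

**Lemma 13.** *(i) For fixed $y$, the function $\Psi(\cdot,y)$ is concave on the convex set $\{z:y\in G(z)\}$.*

*(ii) If $y,y'\in G(z)$, then $\Psi(z,y)\le\Psi(z,y+y')$.*

*Proof.* (i) In the last two cases, $\Psi$ is linear in $z$. In the first case, use the concavity of $(a,b)\mapsto(a^{1/p}+b^{1/p})^p$ on $\mathbb R^2_+$.

(ii) By continuity, we may assume that $\mu,\nu>0$ and $y,y'\in\operatorname{int}G(z)$. The segment from $y$ to $y+y'$ splits into at most three pieces, on each of which a single formula applies. It suffices to show that $(\partial_\alpha\Psi,\partial_\beta\Psi)$ is a nonnegative combination of $(\mu,\nu')$ and $(\mu',\nu)$. With $v:=\nu/\mu$, this follows from $\partial_\alpha\Psi>0$ and
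$$
\frac{v}{\omega_1+\omega_0v}\le\frac{\partial_\beta\Psi}{\partial_\alpha\Psi}\le\omega_0+\omega_1v. \tag{13}
$$

For the first formula, $\partial_\alpha\Psi>0$ and the ratio equals $v^{1/p}$. The two bounds in (13) are Lemma 15(ii) at $1/v$ and at $v$.

For the second formula, put $L:=\alpha\mu+\beta\nu'$ and $H:=\alpha+\omega_0\beta$. Since $\beta\le0$, we have $0<L\le\mu H$. The gradient is
$$
H^{p-1}(\mu,\nu')+(p-1)LH^{p-2}(1,\omega_0).
$$
Therefore $\partial_\alpha\Psi>0$ and
$$
\frac{\partial_\beta\Psi}{\partial_\alpha\Psi}=\omega_0+\frac{\omega_1v}{1+(p-1)L/(\mu H)}\in\Big[\omega_0+\frac{\omega_1v}{p},\ \omega_0+\omega_1v\Big].
$$
The Cauchy–Schwarz inequality and Lemma 15(iii) give
$$
\Big(\omega_0+\frac{\omega_1v}{p}\Big)(\omega_0v+\omega_1)\ge v\Big(\omega_0+\frac{\omega_1}{\sqrt p}\Big)^2\ge v .
$$
This proves (13). The third formula is obtained from the second by exchanging the two assets. ∎

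*Completion of the proof.* Fix $k'\in(1,k)$. Until the last step, let $p$, $e_\pm$, $G$ and $\Psi$ be built with $k'$ in place of $k$. Put $\sigma_0:=0$ and
$$
\sigma_{n+1}:=T\wedge\inf\big\{t>\sigma_n:|\log(S^2_t/S^2_{\sigma_n})|\ge\tfrac12\log(k/k')\big\}.
$$
By the continuity of $S$, almost surely $\sigma_n=T$ for large $n$.

For $t\in[\sigma_n,\sigma_{n+1}]$, the ratio $S^2_{\sigma_{n+1}}/S^2_t$ lies in $[k'/k,k/k']$. Since $Z$ has margin $k$, it follows that $h\odot Z_{\sigma_{n+1}}/S_t\in K^*$ for all $h\in[1,k']^2$. In other words, $\widehat K_t\subset G(Z_{\sigma_{n+1}})$. This closed convex cone thus contains $\widehat V_{\sigma_{n+1}}$, the difference $\widehat V_{\sigma_n}-\widehat V_{\sigma_{n+1}}$, and their sum $\widehat V_{\sigma_n}$. Lemma 13 and the conditional Jensen inequality give
$$
\mathbf E\,\Psi(Z_{\sigma_{n+1}},\widehat V_{\sigma_{n+1}})\le\mathbf E\,\Psi(Z_{\sigma_{n+1}},\widehat V_{\sigma_n})\le\mathbf E\,\Psi(Z_{\sigma_n},\widehat V_{\sigma_n}).
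$$
By Fatou's lemma, $\mathbf E\,\Psi(Z_T,\widehat V_T)\le\mathbf E\,\Psi(Z_0,\widehat V_0)$.

We have $\widehat V_T-\ell(V_T)e_1\in G(Z_T)$ and $\wp(x)e_1-\widehat V_0\in G(Z_0)$. Lemma 13(ii) now yields
$$
\mathbf E\big[\ell(V_T)^p\,\Psi(Z_T,e_1)\big]\le\wp(x)^p\,\mathbf E\,\Psi(Z_0,e_1).
$$
Note that $e_1=(e_++k'Re_-)/((k'R)^2-1)$ and $\mu+R\nu=(R^2-1)z^1$. Hence $\Psi(z,e_1)$ is a constant multiple of the middle term in
$$
(R^2-1)z^1\le(\mu^{1/p}+k'R\,\nu^{1/p})^p\le(1+k'R)^p(R^2-1)z^1 .
$$
We conclude that $\mathbf E_Q\,\ell(V_T)^p\le(1+k'R)^p\wp(x)^p$ for $p=p^*(k',R)$. Letting $k'\uparrow k$ and using Lemma 15(i) and Fatou's lemma, we obtain (4). ∎

### 5.6 Proof of Theorem 8

We keep the notation of Section 5.5, with the original $k$ and $p=p^*$. In the binary market, $\widehat K_t=G(S_t)$. At price $s$, we have $\mu(s)=Rs-1$ and $\nu(s)=R-s$.

(i) Take $v_*\in(0,1)$ from Lemma 15(ii), and define $s_*\in(1,R)$ by $\nu(s_*)/\mu(s_*)=v_*$. Then also $\mu(1/s_*)/\nu(1/s_*)=v_*$. Say that the price completes a loop if, starting from $1$, it visits $s_*$, then $1/s_*$, and then $1$ before absorption. The probability of a loop is
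$$
\frac{\mu(1)}{\mu(s_*)}\cdot\frac{\nu(s_*)}{\nu(1/s_*)}\cdot\frac{\mu(1/s_*)}{\mu(1)}=v_*^2 .
$$

At price $s_*$, we have $\mu/\nu'=1/(\omega_0+\omega_1v_*)=v_*^{-1/p}$. Since $\mu'\nu'\ge\mu\nu$, (12) shows that $e_+-v_*^{-1/p}e_-$ is solvent at this price. So $e_+$ can be exchanged there for $v_*^{-1/p}e_-$. By symmetry, $e_-$ can be exchanged for $v_*^{-1/p}e_+$ at price $1/s_*$. Both $e_+$ and $e_-$ are solvent at every price in the band. Thus an admissible strategy turns $e_+$ into $ge_+$ over one loop, where $g:=v_*^{-2/p}>1$.

Let $D_n$ be the event that $n$ loops are completed. Then $P(D_n)=v_*^{2n}=g^{-np}$. For $x\in\operatorname{int}K$, choose $c_1>0$ with $x-c_1e_+\in K$. The strategy $B^n$ moves to $c_1e_+$ at time zero, trades as above, and liquidates after $n$ loops. On $D_n$, it yields $c_1(R-1)g^n$. This gives the lower bound for goal reaching. The upper bound follows from (4).

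(ii) Here $x=e_+$. By Theorem 7,
$$
\Sigma:=\sup_{B\in\mathcal A(x)}\mathbf E\,\ell(V_T)^p\in(0,\infty).
$$
Fix $B\in\mathcal A(x)$, and let $X$ be its terminal liquidation value. In the clock of $Y$, the horizon is infinite. By the strong Markov property, conditionally on $D_n$, the market after the $n$th loop is a copy of the original one. At that moment the position is $g^nx$, and $\xi$ has not been used. We may therefore continue with a copy of $g^nB$.

The resulting strategy has expected utility at least
$$
g^{-np}\,\mathbf E\,u(g^nX)=\mathbf E\big((X-g^{-n})^+\big)^p ,
$$
which tends to $\mathbf EX^p$. Since $u(t)\le t^p$, the value of the problem is $\Sigma$.

Let $\pi$ be the law of $\ell(V_T)$ for some admissible strategy, or a weak limit of such laws. Then $\int t^p\,d\pi\le\Sigma$. If $\pi$ is concentrated at zero, then $\int u\,d\pi=0<\Sigma$. Otherwise, $\int u\,d\pi<\int t^p\,d\pi\le\Sigma$. ∎

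## Appendix

### A.1 The value of a portfolio before a trade

We need a version of the standard supermartingale property, cf. [2, Section 3.6], in which the position is taken just before trading.

**Lemma 14.** *Let $Z$ be a càdlàg martingale with $Z_t/S_t\in K^*$ for all $t$. Let $B\in\mathcal A(x)$ and $F_t:=-\int_{[0,t]}Z_s\,d\widehat V_s$, with $F_{0-}=0$. Then $F$ is increasing and $Z_t\widehat V_{t-}\ge Z_t\widehat V_t\ge0$. For stopping times $\sigma\le\tau\le\infty$,*
$$
\mathbf E[Z_\tau\widehat V_{\tau-}+F_{\tau-}-F_{\sigma-}\mid\mathcal G_\sigma]\le Z_\sigma\widehat V_{\sigma-}.
$$
*If $Z^1_0=1$, then $Z_0\widehat V_{0-}\le\wp(x)$.*

*Proof.* The first assertions follow from $dB/d\operatorname{Var}B\in-K$ and $V\in K$. Integration by parts gives
$$
N_t:=Z_t\widehat V_t+F_t=Z_0x+\int_{(0,t]}\widehat V_{s-}\,dZ_s .
$$
Thus $N$ is a nonnegative local martingale with an integrable initial value, and hence a supermartingale. Since $\Delta F_t=-Z_t\Delta\widehat V_t$, we also have $N_t=Z_t\widehat V_{t-}+F_{t-}$. Optional sampling gives the inequality. The last assertion follows from $\wp(x)e_1-x\in K$. ∎

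### A.2 The critical exponent

**Lemma 15.** *Let $1<k<R$.*

*(i) Equation (3) has a unique root $p=p^*>1$. It depends continuously on $k$. For fixed $k$, we have $(p^*-1)\log R\to\log k$ as $R\to\infty$.*

*(ii) For all $v>0$, we have $v^{1/p}\le\omega_0+\omega_1v$. Equality holds at some $v_*\in(0,1)$.*

*(iii) We have $\omega_0+\omega_1/\sqrt p\ge1$.*

*Proof.* Clearly, $0<\omega_0<1$. The inequality $\sinh(a+b)\ge\sinh a+\sinh b$ with $a=\log R$ and $b=\log k$ gives $\omega_1\ge1+\omega_0$.

(i) Equation (3) reads $f(p)=0$, where
$$
f(p):=p\log p-(p-1)\log(p-1)+(p-1)\log\omega_0+\log\omega_1 .
$$
The function $f$ is strictly concave, $f(1+)=\log\omega_1>0$, and $f(\infty)=-\infty$. It therefore has a unique zero and changes sign there. This gives continuity in $k$. For fixed $k$ and $a>0$, we have $f(1+a/\log R)\to\log k-a$ as $R\to\infty$, which gives the asymptotics.

(ii) By the weighted arithmetic–geometric mean inequality and (3),
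$$
\omega_0+\omega_1v\ge\Big(\frac{p\,\omega_0}{p-1}\Big)^{1-1/p}(p\,\omega_1v)^{1/p}=v^{1/p}.
$$
Equality holds at $v_*=\omega_0/((p-1)\omega_1)$. Since $v_*^{1/p}=\omega_0+\omega_1v_*>v_*$, we have $v_*<1$.

(iii) Put $\rho:=\sqrt p>1$ and suppose that $\omega_1<\rho(1-\omega_0)$. Together with $\omega_1\ge1+\omega_0$, this gives
$$
\omega_0<\frac{\rho-1}{\rho+1}=\frac{p-1}{(\rho+1)^2}<\frac{p-1}{p}.
$$
The function $t^{p-1}(1-t)$ increases on $[0,(p-1)/p]$. Using (3) and $(1+1/\rho)^\rho\ge2$, we obtain
$$
1<\frac{p^p}{(\rho+1)^{2(p-1)}}\cdot\frac{2\rho}{\rho+1}=2\rho^2\Big(1+\frac1\rho\Big)^{1-2\rho^2}\le\rho^2\,2^{\,1+1/\rho-2\rho}.
$$
The logarithm of the right-hand side vanishes at $\rho=1$. For $\rho\ge1$, its derivative is
$$
\frac{2-(2\rho+1/\rho)\log2}{\rho}\le\frac{2-3\log2}{\rho}<0 .
$$
So the right-hand side is less than $1$, a contradiction. ∎
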